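# On the Efficiency Bound for Doubly Robust Inference in Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When machine learning predictions of an exposure and an outcome converge slowly, the bias of double machine learning can be corrected by further regressions of the residuals. One regression suffices for an analyst who knows which of the two prediction errors it can capture. A doubly robust procedure must work without this knowledge, and we determine what that costs in the partially linear model with unknown covariate distribution. Let $R_g$ and $R_m$ be the residual projections of the two regressions. The informed analyst can achieve an effective sample size of $\operatorname{tr}R_g$ or $\operatorname{tr}R_m$. For Gaussian errors and regressions of dimension up to the order of $n$, we show that the optimal doubly robust value is $\operatorname{tr}(R_gR_m)$. It is attained by a test that is valid in finite samples. For regressions on independent covariates, the two singly robust efficiencies therefore multiply. For a binary exposure and regressions on $k_g$ and $k_m$ strata, the doubly robust minimax mean squared error has order $\min\{1,n^{-1}(1+k_g/n)(1+k_m/n)\}$. With $n^{3/2}$ strata of each kind, either singly robust analysis converges at rate $n^{-1/4}$, whereas no doubly robust estimator is uniformly consistent.

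## 1. Introduction

Double machine learning estimates an exposure effect from the residuals of two predictions, one for the exposure and one for the outcome (Chernozhukov et al., 2018). Its bias is bounded by the product of the two prediction errors. This cannot be improved if only the sizes of the errors are known (Balakrishnan et al., 2023). Methods for doubly robust inference therefore estimate the bias through additional regressions (van der Laan, 2014; Benkeser et al., 2017).

For the partially linear model, Dukes, Vansteelandt and Whitney (2024) identify two such regressions: the outcome residual on the predicted exposure, and the exposure residual on the predicted outcome. Each yields a correction suited to the case where the corresponding prediction can be trusted. The authors note that the two corrections cannot simply be added, so that using them directly requires knowing which prediction to trust. They then design a procedure to dispense with that knowledge.

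Elsewhere the knowledge has proved inexpensive. With working models of fixed dimension, doubly robust estimators are locally efficient (Robins and Rotnitzky, 2001). Liu et al. (2023) obtain root-$n$ estimation without knowing which nuisance parameter is sparse. Bonvini et al. (2024) and van der Laan et al. (2024) obtain root-$n$ inference without knowing which prediction is accurate, under smoothness or partial orthogonality conditions. The sharp black-box rates of Gu (2026) and Hu and Simchi-Levi (2026) concern a different problem. They take the error budgets of both learners as given, so the analyst is told which nuisance parameter is better approximated.

This leaves a basic question. Is the need to know which correction to use only an obstacle for particular constructions, or does the knowledge carry information that no procedure can replace? If it does, how much?

In this work we answer the question for least squares corrections.

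1. We find the exact local maximin power of doubly robust tests under independent sampling (Theorem 2). It depends on the angles between the two regression spaces, and it can be lower than the power in both singly robust problems.
2. We show that the singly robust efficiencies multiply when the regressions use independent covariates. In general, their product at each covariate value gives a lower bound (Theorem 3).
3. We show that with many strata the loss changes the minimax rate, and can rule out consistency. The loss of rate disappears if the covariate distribution is known (Theorem 4).

The statistic that attains these bounds is a familiar one. The contribution is the bounds themselves, which to our knowledge are new.

## 2. Review of singly robust corrections

We observe $n$ independent copies of $(Y,A,L)$, where
$$A=g_0(L)+\delta,\qquad Y=\theta A+m_0(L)+\epsilon,\qquad \mathbb E(\delta|L)=\mathbb E(\epsilon|A,L)=0. \tag{1}$$
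The law $P_L$ of $L$ is unknown. Predictions $\hat g$ and $\hat m$ come from an auxiliary sample, and we treat them as fixed, uniformly bounded functions. Their errors are $g=g_0-\hat g$ and $m=m_0-\hat m$.

Functions and variables are identified with their vectors of sample values. We put $a=A-\hat g$ and $y(\theta)=Y-\theta A-\hat m$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{P,2}$ for the $L_2(P_L)$ norm.

Let $\mathcal G$ and $\mathcal M$ be linear spaces of functions of $L$, of dimensions $k_g$ and $k_m$. They may depend on $n$. Let $H_g$ and $H_m$ be their $n\times n$ hat matrices, and set
$$R_g=I-H_g,\qquad R_m=I-H_m,\qquad \nu_g=\operatorname{tr}R_g,\qquad \nu_m=\operatorname{tr}R_m .$$
If $\mathcal G$ consists of functions of $\hat g(L)$ and $\mathcal M$ of functions of $\hat m(L)$, then $H_gy$ and $H_ma$ are series versions of the regressions $\hat G$ and $\hat M$ of Dukes et al. (2024). Our results allow other choices as well.

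The two corrected scores are $a^\top R_gy(\theta)$ and $a^\top R_my(\theta)$. They have mean zero in the respective *singly robust models*
$$\mathcal P_g=\{P:g\in\mathcal G\},\qquad \mathcal P_m=\{P:m\in\mathcal M\}.$$
A procedure is *doubly robust* if it is valid on $\mathcal P_g\cup\mathcal P_m$.

**Example 1 (Many regressors).** The spaces $\mathcal G$ and $\mathcal M$ are spanned by two lists of covariates, whose lengths are proportional to $n$. Cattaneo et al. (2018) study least squares with one such list.

**Example 2 (Strata).** Suppose that $\hat g$ and $\hat m$ take $k_g$ and $k_m$ values, as tree-based predictions do, and let $U$ and $V$ label these values. Take $\mathcal G$ and $\mathcal M$ to be all functions of $U$ and of $V$. Then $\mathcal P_g$ says that the exposure learner has found strata on which $g_0$ is constant, although its fitted values may be wrong. The model $\mathcal P_m$ says the same of the outcome learner. These models also arise when $U$ and $V$ are crossed factors, such as physician and family.

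## 3. Inference when it is not known which model holds

### 3.1 Expansion of the drift term

Subtracting both corrections gives the score $a^\top(I-H_g-H_m)y(\theta)$. Its mean given the covariates is
$$g^\top R_gR_mm-g^\top H_gH_mm.$$
The first term vanishes on $\mathcal P_g\cup\mathcal P_m$, and the second is the over-correction. Restoring the missing product leads to
$$S(\theta)=a^\top Ty(\theta),\qquad T=R_gR_m,\qquad \hat\theta=\frac{a^\top T(Y-\hat m)}{a^\top TA}.$$
This is the residual covariance of Shah and Peters (2020), computed after least squares calibration of both predictions. Closely related statistics appear in Newey and Robins (2018) and van der Laan et al. (2024).

The central quantity in this paper is
$$\tau=\operatorname{tr}T=\|T\|_F^2=\nu_g-\|R_gH_m\|_F^2=\nu_m-\|R_mH_g\|_F^2. \tag{2}$$
It is the sum of the squared cosines of the principal angles between the two residual spaces. It equals $\min(\nu_g,\nu_m)$ exactly when the two regression spaces are nested on the sample.

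### 3.2 Proposal for score tests and confidence sets

Fix $\alpha\in(0,1/2)$. Let $q_\nu$ be the upper $\alpha$-quantile of one coordinate of a uniformly distributed unit vector in $\mathbb R^\nu$. Then $\sqrt\nu\,q_\nu$ tends to the upper normal quantile $z_\alpha$. With $y=y(\theta_0)$, we reject $\theta=\theta_0$ in favour of larger values if $\min(\nu_g,\nu_m)\ge2$ and
$$S(\theta_0)>\max\big\{q_{\nu_g}\|R_ga\|\,\|Ty\|,\ \ q_{\nu_m}\|R_my\|\,\|T^\top a\|\big\}. \tag{3}$$
Confidence sets follow by inversion. Each threshold comes from the rotation argument behind the classical $t$-test; Xia et al. (2026) use rotational invariance to study double robustness of the $F$-test.

## 4. Theoretical results

### 4.1 Size and power of the test

In Sections 4.1 and 4.2, $\delta$ and $\epsilon$ are independent standard normal variables, independent of $L$. This is the model in which Dukes et al. (2024) study regularity. For a sequence $\zeta_n\to0$, let $\mathcal N_n$ be the set of laws in $\mathcal P_g\cup\mathcal P_m$ with $\|g\|_{P,2}\le\zeta_n$ and $\|m\|_{P,2}\le\zeta_n$.

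**Proposition 1.**

(a) *For every $n$, the test (3) has level $\alpha$ on all of $\mathcal P_g\cup\mathcal P_m$. This remains true for arbitrary error variances.*

(b) *Along any sequence of laws in $\mathcal N_n$ with $\mathbb E\tau/n\to\gamma>0$, we have $\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,1/\gamma)$. If $\theta=h/\sqrt n$, the power of the test of $\theta=0$ tends to $\Phi(h\sqrt\gamma-z_\alpha)$.*

We call $\gamma$ the *efficiency*. It would be one if both nuisance parameters were known. Replacing one of the spaces by $\{0\}$ shows that an analyst who knows which model holds can attain $\gamma_g=\lim\mathbb E\nu_g/n$ or $\gamma_m=\lim\mathbb E\nu_m/n$.

### 4.2 The doubly robust efficiency bound

We now show that $\gamma$ cannot be improved, under two assumptions.

**Assumption 1 (Slowly converging predictions).** $\zeta_n\ge n^{-\beta}$ for some $\beta\in(0,1/4)$.

**Assumption 2 (Reference covariate law).** For each $n$ there are a law $Q$ and bases $x_g$ of $\mathcal G$ and $x_m$ of $\mathcal M$, normalised by $\mathbb E_Q(x_gx_g^\top)=I/n$ and $\mathbb E_Q(x_mx_m^\top)=I/n$, with the following properties.

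(a) $\|x_g(l)\|^2+\|x_m(l)\|^2\le C$ for all $l$, where $C\ge4$ is a constant.

(b) Let $\omega_n(t)$ be the expected total number of eigenvalues in $(0,t)$ of $\sum_{i\le n}x_g(L_i)x_g(L_i)^\top$ and $\sum_{i\le n}x_m(L_i)x_m(L_i)^\top$, under sampling from $Q$. Then $\lim_{t\downarrow0}\limsup_n\omega_n(t)/n=0$.

(c) $\mathbb E_Q\tau/n\to\gamma$.

The exponent $1/4$ in Assumption 1 cannot be raised, because the uncorrected score has efficiency one when $\zeta_n=o(n^{-1/4})$. Assumption 2(a) implies $k_g+k_m\le Cn$. Assumption 2(b) permits singular designs, but excludes those with many tiny nonzero eigenvalues.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $h>0$. Let $\psi_n$ be any tests satisfying*
$$\limsup_n\ \sup_{P\in\mathcal N_n:\ \theta=0}\mathbb E_P\psi_n\le\alpha.$$
*Then there are laws $P_n\in\mathcal N_n$, with $\theta=h/\sqrt n$ and $\mathbb E_{P_n}\tau/n\to\gamma$, such that*
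$$\limsup_n\mathbb E_{P_n}\psi_n\le\Phi(h\sqrt\gamma-z_\alpha).$$

By Proposition 1, the test (3) attains this bound along every such sequence when $\gamma>0$. Its competitors may use the error variances, and they need only be valid asymptotically and when both predictions are consistent. Applied to Wald tests, the theorem shows that uniformly valid Wald inference cannot guarantee an asymptotic variance below $1/\gamma$.

The competitors are also not required to be valid conditionally on the covariates, and this is the main difficulty in the proof. The least favourable confounding involves $H_g$ and $H_m$, which depend on the sample, whereas a law must be chosen before the sample is drawn. We draw the sample from a hidden finite population, a device used in distribution-free impossibility proofs (Barber, 2020). We then construct functions of that population whose posterior means approximate the hat matrices. For this we borrow the extrapolation idea of Cook and Stefanski (1994).

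With $\mathcal M=\mathcal G$, all laws constructed in the proof lie in $\mathcal P_g$. Hence $\gamma_g$ is the corresponding bound for $\mathcal P_g$. Similarly, $\gamma_m$ is the bound for $\mathcal P_m$ when $\hat g\in\mathcal M$. Identity (2) then gives the exact value of knowing which model holds. It is negligible if $k_g+k_m=o(n)$, since $\tau\ge n-k_g-k_m$.

### 4.3 Multiplication of efficiencies

For the general inequalities below we let the sample size be Poisson with mean $n$. By Lemma 5, this changes $\mathbb E\tau$ by at most $2\sqrt n$. Add one point $l$ to the sample, and let $r_g(l)$ be the expected diagonal entry of $R_g$ at that point. Then $\mathbb E\nu_g=n\int r_g\,dP_L$, so $r_g(l)$ is the singly robust efficiency at $l$. Let $\underline\gamma_g(n)=\inf_{P_L}\int r_g\,dP_L$, and define $r_m$ and $\underline\gamma_m$ likewise.

**Theorem 3.**

(a) *Suppose that $\mathcal G$ and $\mathcal M$ consist of functions of two independent blocks of covariates. For a sample of fixed size $n$,*
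$$|\mathbb E\tau-\mathbb E\nu_g\,\mathbb E\nu_m/n|\le1.$$

(b) *For any finite-dimensional $\mathcal G$ and $\mathcal M$, any $P_L$ and a Poisson sample size,*
$$\frac{\mathbb E\tau}{n}\ \ge\ \int r_gr_m\,dP_L\ \ge\ \frac13\,\underline\gamma_g(n/3)\,\underline\gamma_m(n/3).$$

Part (a) gives $\gamma=\gamma_g\gamma_m$. Part (b) shows that if both singly robust efficiencies stay away from zero uniformly over covariate laws, then so does the doubly robust efficiency.

**Example 1 (continued).** Take disjoint lists of bounded, standardised, independent and identically distributed covariates, with $k_g/n\to\kappa_g<1$ and $k_m/n\to\kappa_m<1$. The Marchenko–Pastur law gives Assumption 2(b), and
$$\gamma=(1-\kappa_g)(1-\kappa_m).$$
At $\kappa_g=\kappa_m=1/2$, either singly robust estimator has asymptotic variance 2, and the optimal doubly robust variance is 4. Least squares on the pooled list has efficiency zero.

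The loss can also be total. Split the population into equal halves. Let $\mathcal G$ be spanned by $n$ such covariates multiplied by the indicator of the first half, and define $\mathcal M$ in the same way on the second half. Up to terms of rank $o_P(n)$, the matrices $R_g$ and $R_m$ then project onto complementary coordinates. Thus $\gamma_g=\gamma_m=1/2$ but $\gamma=0$.

**Example 2 (continued).** Let $U$ and $V$ be independent and uniform, with $k_g/n\to\kappa_g>0$ and $k_m/n\to\kappa_m>0$. The nonzero eigenvalues in Assumption 2(b) are at least $\min(k_g,k_m)/n$, so the assumption holds. Counting occupied strata gives $\gamma_g=1-\kappa_g(1-e^{-1/\kappa_g})$. With $n$ strata of each kind, $\gamma_g=\gamma_m=e^{-1}$ and $\gamma=e^{-2}$.

### 4.4 Results for many strata

We now drop the Gaussian assumption and allow any numbers of strata in Example 2. Suppose that (1) holds with $A\in\{0,1\}$, $Y\in[0,1]$ and $c\le g_0\le1-c$, for a fixed $c\in(0,1/4]$. Let $L=(U,V)$ range over $\{1,\dots,k_g\}\times\{1,\dots,k_m\}$; the upper bounds also allow further covariates. Define
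$$\rho_g^2=\frac1n\Big(1+\frac{k_g}n\Big),\qquad \rho_m^2=\frac1n\Big(1+\frac{k_m}n\Big),\qquad \rho^2=\frac1n\Big(1+\frac{k_g}n\Big)\Big(1+\frac{k_m}n\Big).$$
Risk refers to root mean squared error.

**Theorem 4.** *Let $n\ge3$ and $k_g,k_m\ge2$. All constants depend only on $c$.*

(a) *The minimax risks over $\mathcal P_g$, $\mathcal P_m$ and $\mathcal P_g\cup\mathcal P_m$ have the respective orders*
$$\min(1,\rho_g),\qquad \min(1,\rho_m),\qquad \min(1,\rho).$$
*The last is attained by $\hat\theta$, truncated to $[-1,1]$ and set to zero if its denominator vanishes.*

(b) *If $g_0$ and $m_0$ are known to lie within $\zeta\le1/4$ of $1/2$, the minimax risk over the union is still at least $\zeta^2\min(1,\rho)/60$.*

(c) *If $P_L$ is known, the minimax risk over the union is $O\{\max(\rho_g,\rho_m)\}$.*

The singly robust rate agrees with the one obtained by Zeng et al. (2024) for a single discrete covariate and a homogeneous effect. When $k_g=k_m=k$, either singly robust model permits uniformly consistent estimation exactly when $k=o(n^2)$. Their union permits it exactly when $k=o(n^{3/2})$. For $k\ge n^{3/2}$, part (b) shows that assuming the union does not improve on the product rate $\zeta^2$ of uncorrected double machine learning.

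These rates have a counting interpretation. An observation helps a singly robust analysis if it shares the relevant stratum with another observation. It helps a doubly robust analysis only if it shares both of its strata, possibly with different partners.

## 5. Discussion

Knowing which bias correction to use carries information, and (2) measures how much. The amount is negligible for corrections of low dimension. It is a fixed fraction of the sample for non-nested corrections such as those in Example 1. For very fine stratifications, it decides whether the effect can be estimated at all. A practical consequence is that the two corrections should be fitted separately, since pooling their regressors can discard most of the available information.

Our lower bounds are maximin statements, and do not conflict with pointwise results such as those of Dukes et al. (2024). They also rely on the covariate law being unrestricted, and Theorem 4(c) shows that this matters. The exact constant is proved only for Gaussian errors and exact linear restrictions. We make no claim about smoothness classes or nonlinear corrections, and we have not studied finite-sample power by simulation.

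## Appendix A. Miscellaneous results

**Lemma 5.** *Deleting one observation lowers $\tau$ by an amount in $[0,2]$. Hence changing one observation changes $\tau$ by at most 2, and $\operatorname{Var}\tau\le n$ for a sample of size $n$.*

*Proof.* The residual space of the reduced sample, padded with a zero, is the intersection of the original residual space with a coordinate hyperplane. So $R_g=R_g'+E_g$ and $R_m=R_m'+E_m$, where $E_g$ and $E_m$ are projections of rank at most one. The decrease in $\tau$ is $\operatorname{tr}(E_gR_m)+\operatorname{tr}(R_g'E_m)\in[0,2]$. The variance bound follows from the Efron–Stein inequality. ∎

For a standard normal $Z$, put $\Psi_s(t)=\mathbb E(e^{sZ-s^2/2}-t)_+$. This is nondecreasing in $s\ge0$.

**Lemma 6.** *Let $\Sigma_0,\Sigma_1$ be sequences of covariance matrices with $\|\Sigma_j-I\|\to0$ and $\limsup\|\Sigma_1-\Sigma_0\|_F^2\le2s^2$. Write $\mathbb E_j$ for expectation under $N(0,\Sigma_j)$. For any tests $\psi$ and any $t>0$,*
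$$\limsup(\mathbb E_1\psi-t\,\mathbb E_0\psi)\le\Psi_s(t).$$
*If $s=0$, the total variation distance tends to zero.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$. Then $\max_i|\lambda_i|\to0$, and by passing to a subsequence we may assume $\sum_i\lambda_i^2\to2u^2$ with $u\le s$. Under $\Sigma_0$, the likelihood ratio $\ell$ satisfies
$$\log\ell=\tfrac12\sum_i\{\lambda_iZ_i^2/(1+\lambda_i)-\log(1+\lambda_i)\}\rightsquigarrow N(-u^2/2,u^2),$$
where the $Z_i$ are independent standard normals. Therefore $\mathbb E_1\psi-t\mathbb E_0\psi\le1-\mathbb E_0\min(\ell,t)\to\Psi_u(t)\le\Psi_s(t)$. The last claim is the case $t=1$. ∎

We also use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $k\times k$ matrices $M_i$ of norm at most $C$, it states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iM_i/C\Big)\le k\exp\Big\{(e-1)\Big\|\sum_i\mathbb EM_i\Big\|/C\Big\}.$$
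Let $x=(x_g^\top,x_m^\top)^\top$, and let $W_t$ be the sum of $xx^\top$ over $t$ independent draws from $Q$. Since $\|\mathbb E_Qxx^\top\|\le2/n$ and $C\ge4$,
$$\mathbb E\operatorname{tr}\exp(W_t/C)\le Cne^{t/n},\qquad \Pr\{\|W_t\|>C(t/n+s)\}\le Cne^{-s}. \tag{4}$$
The same bounds hold with $x_g$ or $x_m$ in place of $x$.

## Appendix B. Proof of Proposition 1

(a) Condition on the covariates. Under $\mathcal P_g$ and $\theta=\theta_0$, we have $R_ga=R_g\delta$ and $S(\theta_0)=\langle R_g\delta,Ty\rangle$. The vector $Ty$ lies in the range of $R_g$ and is independent of $\delta$. The direction of $R_g\delta$ is uniform in that range. So $S(\theta_0)$ exceeds the first threshold with probability at most $\alpha$. Under $\mathcal P_m$, we have $S(\theta_0)=\langle T^\top a,R_m\epsilon\rangle$, and the same argument applies to the second threshold.

(b) Lemma 5 gives $\tau/n\to\gamma$ in probability, and Markov's inequality gives $\|g\|+\|m\|=o_P(\sqrt n)$. Because $\|T\|\le1$, each of $\delta^\top T\delta$, $\|T^\top\delta\|^2$ and $\|T\epsilon\|^2$ equals $\tau+O_P(\sqrt n)$. Using $g^\top Tm=0$,
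$$S(\theta)=\delta^\top T\epsilon+g^\top T\epsilon+\delta^\top Tm=\delta^\top T\epsilon+o_P(\sqrt n).$$
Conditioning on $\delta$ shows that $S(\theta)/\sqrt n\rightsquigarrow N(0,\gamma)$. Also,
$$a^\top TA=(\delta+g)^\top T(\delta+g+\hat g)=n\gamma+o_P(n).$$
This proves the claim for $\hat\theta-\theta=S(\theta)/a^\top TA$.

If $\theta=h/\sqrt n$, it follows that $S(0)/\sqrt n\rightsquigarrow N(h\gamma,\gamma)$. Both $\|a-\delta\|$ and $\|y(0)-\epsilon\|$ are $o_P(\sqrt n)$, and $\nu_g,\nu_m\ge\tau$. Hence both thresholds in (3) equal $z_\alpha\sqrt{n\gamma}+o_P(\sqrt n)$, which gives the power. ∎

## Appendix C. Proof of Theorem 2

Fix $\eta\in(0,1)$ and write $\theta_n=h/\sqrt n$. Constants may depend on $\eta$.

### Step 1: polynomial approximation of the hat matrices

Let $L_1^*,\dots,L_n^*$ be independent draws from $Q$, and let $X_g^*$ have rows $x_g(L_i^*)^\top$. Other starred quantities refer to the same points. For a polynomial $f$, put $\Pi_g=X_g^*f(X_g^{*\top}X_g^*)X_g^{*\top}$, and define $\Pi_m$ likewise. We claim that $f$ can be chosen independently of $n$ so that, for large $n$, with probability at least $1-\eta$,
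$$\|(I-\Pi_g)(I-\Pi_m)\|_F\le\sqrt n(\sqrt\gamma+\eta). \tag{5}$$

Polynomials multiplied by $e^{-s/(8C)}$ are dense in $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, its Laplace transform vanishes with all derivatives at $1/(8C)$, so the measure is zero. For $t,t'>0$ we may therefore choose $f$ with $|f(s)-1/\max(s,t)|\le t'e^{s/(8C)}$ for all $s\ge0$. Then
$$|sf(s)-1|\le1\{s<t\}+8Ct'e^{s/(4C)}.$$

The nonzero eigenvalues of $E_g=\Pi_g-H_g^*$ have the form $sf(s)-1$, where $s$ runs over the positive eigenvalues of $X_g^{*\top}X_g^*$. By (4),
$$\mathbb E\operatorname{tr}E_g^4\le8\omega_n(t)+8(8Ct')^4eCn.$$
By Assumption 2(b), this can be made an arbitrarily small multiple of $n$. The same holds for $E_m=\Pi_m-H_m^*$.

The left side of (5) is at most $\sqrt{\tau^*}+\|E_g\|_F+\|E_m\|_F+\|E_gE_m\|_F$. Moreover, $\|E_g\|_F^4\le n\operatorname{tr}E_g^4$ and $\|E_gE_m\|_F^4\le\operatorname{tr}E_g^4\operatorname{tr}E_m^4$. Markov's inequality, Lemma 5 and Assumption 2(c) now give (5).

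### Step 2: a hidden population

Let $N=\lceil n\exp\sqrt{\log n}\rceil$. Draw a population of $N$ independent points from $Q$, and let $P_L$ be its empirical law. The sample is obtained by drawing $n$ indices with replacement. Let $d$ be the number of draws that repeat an earlier index, so that $\mathbb Ed\le n^2/N$.

Reveal the indices, the sampled members, and the $d$ unsampled members with the smallest indices. Call this information $\mathcal R$. Exactly $n$ members are revealed. They are independent draws from $Q$, and so are the $N-n$ hidden members, conditionally on $\mathcal R$. Label the revealed members $L_i^*$ so that $L_i^*=L_i$ unless draw $i$ is a repeat. The sample design matrices $X_g,X_m$ then differ from $X_g^*,X_m^*$ in at most $d$ rows.

Let $W$ and $W^*$ be the sums of $xx^\top$ over the population and over the revealed members. For a symmetric matrix $M$, partitioned like $xx^\top$, define
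$$F(M)=\big(f(M_{11}),\ f(M_{22}),\ f(M_{11})M_{12}f(M_{22})\big).$$
This is a polynomial map of degree at most $D=2\deg f+1$. Set
$$\Gamma^0(M)=\sum_{j=1}^{D+1}(-1)^{j-1}\binom{D+1}{j}\,\mathbb E'F\big(M+W_{(j-1)(N-n)}\big),$$
where $\mathbb E'$ averages over fresh draws from $Q$.

Moments of order at most $D$ of a sum of $t$ independent, identically distributed terms are polynomials in $t$ of degree at most $D$. So $\varphi(t)=\mathbb E'F(W^*+W_t)$ is such a polynomial on the nonnegative integers, and its differences of order $D+1$ vanish. Given $\mathcal R$, the matrix $W$ is distributed as $W^*+W_{N-n}$. Hence
$$\mathbb E\{\Gamma^0(W)|\mathcal R\}=\sum_{j=1}^{D+1}(-1)^{j-1}\binom{D+1}{j}\varphi\{j(N-n)\}=\varphi(0)=F(W^*). \tag{6}$$

We next truncate. Let $\Lambda=2CN/n=n^{o(1)}$. Let $\phi$ be smooth and compactly supported, with $\phi(s)=s$ on $[0,1]$, and define
$$\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)=\Gamma^0\{\Lambda\phi(W/\Lambda)\}.$$
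For symmetric matrices, $\|e^{itM}-e^{itM'}\|_*\le|t|\,\|M-M'\|_*$. By Fourier inversion, $W\mapsto\Lambda\phi(W/\Lambda)$ is therefore Lipschitz in nuclear norm, with an absolute constant. Its values have operator norm $O(\Lambda)$. By (4), all fixed moments of the norms of the fresh sums are $n^{o(1)}$. Telescoping the products in $F$ gives the first two of the following properties, for $j=1,2,3$.

* **(P1)** $\|\Gamma_j\|\le n^{o(1)}$ for every population.
* **(P2)** Changing one member of the population changes $\Gamma_j$ by at most $n^{o(1)}$ in nuclear norm.
* **(P3)** With probability tending to one, $\|\mathbb E(\Gamma_j|\mathcal R)-F_j(W^*)\|\le1/n$.

For (P3), note from (4) that $\Gamma=\Gamma^0(W)$ except with probability at most $Cne^{-N/n}$. This is smaller than every power of $1/n$, while both matrices are bounded by a fixed power of $n$. Now use (6) and Markov's inequality.

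Call $\mathcal R$ *good* if (5) and the bound in (P3) hold, if $d\le n\exp(-\frac12\sqrt{\log n})$, and if the four design matrices have norms at most $(\log n)^2$. The last requirement holds with probability tending to one, by (4) and because with such probability no index is drawn more than $\log n$ times. Thus $\mathcal R$ is good with probability at least $1-\eta-o(1)$.

### Step 3: two priors

Choose $\beta'\in(\beta,1/4)$ and put $b=n^{-\beta'}$. Let $\xi_1$ and $\xi_2$ be independent standard normal vectors of lengths $k_g$ and $k_m$, independent of the population. Both priors use the covariate law of Step 2.

Under the null prior, $\theta=0$ and
$$g=b\,x_g^\top\xi_1,\qquad m=b\,x_m^\top\xi_2+\frac{\theta_n}{b}\big(x_g^\top\Gamma_1-x_m^\top\Gamma_3^\top\big)\xi_1+\theta_n\hat g.$$
Under the alternative prior, $\theta=\theta_n$ and
$$g=b\,x_g^\top\xi_1-\frac{\theta_n}{b}x_m^\top\Gamma_2\xi_2,\qquad m=b\,x_m^\top\xi_2.$$

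The null laws lie in $\mathcal P_g$ and the alternative laws lie in $\mathcal P_m$. By (P1), given the population, $g(l)^2+m(l)^2$ has mean $O(b^2)=o(\zeta_n^2)$, uniformly in $l$. Both priors therefore give $\mathcal N_n$ probability tending to one.

Lemma 5 gives $|\tau-\tau^*|\le2d$, so $\mathbb E|\tau/n-\gamma|\to0$. By Jensen's inequality, $\mathbb E_P\tau/n\to\gamma$ in prior probability.

### Step 4: averaging over the hidden members

Fix a good $\mathcal R$. All bounds in this step are uniform over such $\mathcal R$. Given the population as well, the vector $(A-\hat g,\ Y-\hat m-\theta_n\hat g)$ is centred normal under either prior. Write $j=0$ for the null and $j=1$ for the alternative. By direct calculation, its covariance matrix is
$$\Sigma_j=\begin{pmatrix}I+b^2X_gX_g^\top&\theta_nB_j\\ \theta_nB_j^\top&I+b^2X_mX_m^\top\end{pmatrix}$$
plus a remainder of operator norm at most $n^{o(1)}(\theta_n^2/b^2+\theta_nb^2)$, where
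$$B_0=X_g\Gamma_1X_g^\top-X_g\Gamma_3X_m^\top,\qquad B_1=I-X_m\Gamma_2X_m^\top.$$
Since $0<\beta'<1/4$, the remainder has Frobenius norm $o(1)$. By Lemma 6, dropping it changes the law by $o(1)$ in total variation.

Let $\bar\Sigma_j$ and $\bar B_j$ be the conditional means given $\mathcal R$. We show that the mixture of $N(0,\Sigma_j)$ over the hidden members is close to $N(0,\bar\Sigma_j)$. Put
$$\Delta=\bar\Sigma_j^{-1/2}(\Sigma_j-\bar\Sigma_j)\bar\Sigma_j^{-1/2},$$
and let $\Delta'$ be a conditionally independent copy. We have $\|\bar\Sigma_j-I\|\to0$ and, by (P1), $\|\Delta\|\le n^{-1/2+o(1)}$. A Gaussian integral shows that the chi-squared divergence of the mixture from $N(0,\bar\Sigma_j)$ satisfies
$$1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-1/2}\le\exp(n^{-1+o(1)})\,\mathbb E\exp\{\operatorname{tr}(\Delta\Delta')/2\}.$$

Given $\Delta'$, the trace has mean zero. By (P2), changing one hidden member changes it by at most $n^{-1+o(1)}$. A centred function of independent variables with bounded differences $c_i$ has moment generating function at most $\exp(t^2\sum_ic_i^2/8)$ (Boucheron et al., 2013, Section 6.1). The last expectation is therefore at most $\exp(Nn^{-2+o(1)})\to1$. Hence $\chi^2\to0$.

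### Step 5: conclusion

By (P3), up to $o(1)$ in operator norm,
$$\bar B_1-\bar B_0=I-X_gF_1(W^*)X_g^\top-X_mF_2(W^*)X_m^\top+X_gF_3(W^*)X_m^\top.$$
With starred design matrices, the right side would equal $(I-\Pi_g)(I-\Pi_m)$. The difference is supported on $d$ rows and $d$ columns, so its rank is at most $2d$. Its operator norm is bounded by a power of $\log n$, so its Frobenius norm is $o(\sqrt n)$. By (5),
$$\|\bar\Sigma_1-\bar\Sigma_0\|_F^2\le2s^2+o(1),\qquad s=h(\sqrt\gamma+\eta).$$

Apply Lemma 6 with $t=\exp(sz_\alpha-s^2/2)$, for which $\Psi_s(t)=\Phi(s-z_\alpha)-t\alpha$. The law of $\mathcal R$ is the same under both priors. Averaging over it gives
$$\bar{\mathbb E}_1\psi_n-t\,\bar{\mathbb E}_0\psi_n\le\Phi(s-z_\alpha)-t\alpha+\eta+o(1),$$
where $\bar{\mathbb E}_j$ includes averaging over the prior.

Step 3 and the level condition give $\bar{\mathbb E}_0\psi_n\le\alpha+o(1)$. By Step 3 again, for large $n$ some law in $\mathcal N_n$ has $\theta=\theta_n$, $|\mathbb E_P\tau/n-\gamma|\le\eta$, and power at most $\Phi(s-z_\alpha)+\eta+o(1)$. A diagonal argument with $\eta\downarrow0$ completes the proof. ∎

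## Appendix D. Proof of Theorem 3

(a) By independence, $\mathbb E\tau=\operatorname{tr}(\mathbb ER_g\,\mathbb ER_m)$. Let $J$ be the projection onto constant vectors. By exchangeability, $\mathbb ER_g=u_g(I-J)+v_gJ$ with $u_g,v_g\in[0,1]$, and similarly for $R_m$. Therefore
$$\mathbb E\tau-\mathbb E\nu_g\,\mathbb E\nu_m/n=(1-1/n)(u_g-v_g)(u_m-v_m).$$

(b) We use two facts about Poisson processes (Last and Penrose, 2017, Chapters 4 and 20). The Mecke formula evaluates an expected sum over distinct sample points by adding those points to the sample and integrating each against $nP_L$. The Harris–FKG inequality says that bounded functions which increase when points are added have nonnegative covariance. Write
$$\tau=\sum_i(R_g)_{ii}(R_m)_{ii}+\sum_{i\ne j}(H_g)_{ij}(H_m)_{ij}. \tag{7}$$

For a basis $x_g$ and $\lambda>0$, put
$$K_\lambda(l,l')=x_g(l)^\top\Big\{\lambda I+\sum_ix_g(L_i)x_g(L_i)^\top\Big\}^{-1}x_g(l').$$
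If points are added to the sample, the Woodbury identity shows that their block of $R_g$ is $\lim_{\lambda\downarrow0}(I+K_\lambda)^{-1}$, with $K_\lambda$ evaluated at those points.

For one added point, this is $\lim_\lambda\{1+K_\lambda(l,l)\}^{-1}$, which increases with the sample. By the two facts above, the first sum in (7) has mean at least $n\int r_gr_m\,dP_L$.

For two added points, the off-diagonal entry of $H_g$ is the limit of
$$\frac{K_\lambda(l,l')}{w(l)w(l')-K_\lambda(l,l')^2}=\sum_{j\ge0}\frac{K_\lambda(l,l')^{2j+1}}{\{w(l)w(l')\}^{j+1}},\qquad w(l)=1+K_\lambda(l,l).$$
By the Schur product theorem, this is a positive semidefinite kernel in $(l,l')$. So is its limit, and so is the product of that limit with the corresponding kernel for $H_m$. A bounded positive semidefinite kernel has nonnegative integral against $P_L\otimes P_L$. By the Mecke formula, the second sum in (7) has nonnegative mean. This proves the first inequality.

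Let $B=\{l:r_g(l)<\underline\gamma_g(n/3)\}$. If $P_L(B)\ge1/3$, the intensity $nP_L$ dominates $(n/3)P_L(\cdot|B)$. Monotonicity in the sample then gives $\int r_g\,dP_L(\cdot|B)\ge\underline\gamma_g(n/3)$, a contradiction. Thus $P_L(B)<1/3$. The same holds for $r_m$, and the second inequality follows. ∎

## Appendix E. Proof of Theorem 4

### Step 1: upper bounds

Here $R_g\hat g=0$ and $R_m\hat m=0$, so $\hat\theta=A^\top TY/J$ with $J=A^\top TA$. Let $u_i$ and $v_i$ be the numbers of observations in the two strata of observation $i$. Call $i$ *linked* if $u_i,v_i\ge2$, and let $n_*$ be the number of linked observations. We first condition on the covariates.

For $w\in[0,1]^n$, the entries of $R_mw$ are bounded by one and vanish where $v_i=1$. Also, $R_g$ ignores entries where $u_i=1$. Hence $\|Tw\|^2\le n_*$, and likewise $\|T^\top w\|^2\le n_*$. Since $T_{ii}=0$ unless $i$ is linked, we also have $\|T\|_F^2=\tau\le n_*$.

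On the union model, $g_0^\top Tm_0=0$, so $S(\theta)=\delta^\top Tm_0+A^\top T\epsilon$. The two terms are uncorrelated, and the errors have conditional variances at most $1/4$. Therefore $\mathbb ES(\theta)^2\le n_*/2$.

Next,
$$J=\sum_i\frac1{u_iv_i}\sum_{j:U_j=U_i}\ \sum_{l:V_l=V_i}(A_i-A_j)(A_i-A_l).$$
For $j,l\ne i$, the product equals $1\{A_j=A_l\ne A_i\}$ and has mean at least $c^2$. Thus $\mathbb EJ\ge c^2n_*/4$.

Up to a constant, $J$ is the sum of $\delta^\top(T+T^\top)g_0$ and $\delta^\top T\delta$. Their variances are at most $n_*$ and $\|T\|_F^2/4$, so $\operatorname{Var}J\le3n_*$. Split according to whether $J\ge c^2n_*/8$ and apply Chebyshev's inequality. The truncated estimator then has conditional mean squared error at most $\min\{4,\,800/(c^4n_*)\}$.

It remains to control $n_*$. Deleting observation $i$ lowers $n_*$ by some $d_i\in[0,3]$. A linked observation is lost under at most three deletions, so $\sum_id_i\le3n_*$. The Efron–Stein inequality gives $\operatorname{Var}n_*\le9\mathbb En_*$, and hence $\Pr(n_*<\mathbb En_*/2)\le36/\mathbb En_*$. The mean squared error is therefore $O(1/\mathbb En_*)$.

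With probability at least $1/3$, the two strata of observation 1 have population masses at least $1/(3k_g)$ and $1/(3k_m)$. Seek its two partners in disjoint groups of $n'=\lfloor(n-1)/2\rfloor\ge n/4$ observations. Since $1-(1-p)^{n'}\ge n'p/(1+n'p)$,
$$\mathbb En_*\ge\frac{n}{3(1+12k_g/n)(1+12k_m/n)}\ge\frac1{432\rho^2}.$$
This proves the upper bound for the union. The singly robust bounds follow on replacing the other stratification by a single stratum.

### Step 2: lower bounds

We use random signs, as in Robins et al. (2009). In this step $Y$ is binary, and we write $a=2A-1$ and $y=2Y-1$. Let $0<\theta\le\zeta^2/4$ and $\lambda=\theta(1-\zeta^2)/\zeta^2$. Consider two densities of $(s,t,a,y)$, relative to the uniform law on $\{-1,1\}^4$:
$$p_0=(1+\zeta as)(1+\zeta yt+\theta ys/\zeta),\qquad p_1=(1+\zeta as+\lambda st)(1+\zeta yt+\theta ya).$$

Under $p_0$, the effect is zero and $g_0=(1+\zeta s)/2$ depends only on $s$. Under $p_1$, the effect is $\theta$ and $m_0=(1-\theta+\zeta t)/2$ depends only on $t$. Under either density, both nuisance functions are within $\zeta$ of $1/2$. Expanding the products gives
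$$p_1-p_0=\lambda st(1+\theta ay). \tag{8}$$
Since $p_0\ge1/2$, the Kullback–Leibler divergence of $p_1$ from $p_0$ is at most $3\lambda^2$.

Group the levels of $U$ into $\lfloor k_g/2\rfloor$ pairs, discarding a level if necessary. Write $U=(u,s)$ for the pair and the position within it, and similarly $V=(v,t)$. Draw independent uniform signs $\sigma_u$ and $\omega_v$. Given these signs, let $u$ and $v$ be independent and uniform, and let $(s,t,a,y)$ have density $p_j(s\sigma_u,t\omega_v,a,y)$. This defines a prior on $\mathcal P_g$ for $j=0$ and a prior on $\mathcal P_m$ for $j=1$.

Condition on all pair indices in the sample, and reveal the sign of each pair that occurs at least twice. This information has the same law under both priors. Each unrevealed sign affects at most one observation, so the observations are conditionally independent. By (8), an observation with an unrevealed sign has the same conditional law under both priors. The divergence between the two mixtures is therefore at most
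$$3\lambda^2\,n\min(1,3n/k_g)\min(1,3n/k_m)\le108\lambda^2/\rho^2.$$

Take $\theta=\zeta^2\min(1,\rho)/15$. The divergence is then below $1/2$, and by Pinsker's inequality so is the total variation distance. The two-point testing bound gives a maximal mean squared error of at least $\theta^2/16$. This proves (b), and $\zeta=1/4$ gives the lower bound for the union in (a).

For $\mathcal P_g$, use instead
$$p_0=1+\zeta as,\qquad p_1=(1+\zeta as)(1+\theta ya-\theta ys/\zeta).$$
The effects are again $0$ and $\theta$, and all nuisance functions depend only on $U$. The difference $p_1-p_0=-\lambda\zeta ys$ vanishes on averaging over an unrevealed $\sigma_u$. The same argument now applies with $\rho_g$ in place of $\rho$. Using $t$ in place of $s$ gives the bound for $\mathcal P_m$.

### Step 3: known covariate law

Let $\mathsf H_g$ and $\mathsf H_m$ be conditional expectation given $U$ and given $V$, acting on $L_2(P_L)$. Let $K$ be the kernel of $I-(I-\mathsf H_g)(I-\mathsf H_m)$. This operator is known, has norm at most 2, and has rank at most $k_g+k_m$. Following the second-order construction of Robins et al. (2008), put
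$$S_2(\theta)=\frac1n\sum_iA_i(Y_i-\theta A_i)-\frac1{n(n-1)}\sum_{i\ne j}A_iK(L_i,L_j)(Y_j-\theta A_j).$$

At the true $\theta$, its mean is $\mathbb E\{(g_0-\mathsf H_gg_0)(m_0-\mathsf H_mm_0)\}=0$. Minus its slope has mean $\mathbb E\{(A-\mathsf H_gg_0)(A-\mathsf H_mg_0)\}$. This is at least $c^2$, because $A$ is binary and both conditional means lie in $[c,1-c]$.

By the Hoeffding decomposition, the score and its slope each have variance $O\{1/n+(k_g+k_m)/n^2\}$. Take the root of $S_2$, truncated to $[-1,1]$, and apply Chebyshev's inequality as in Step 1. This proves (c). ∎
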